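# On Focal Loss and the Number of Classes: Exact Thresholds for Underconfidence and Overconfidence

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimizer of the focal risk distorts the class-posterior probability. It is known to be overconfident when its top score is small and underconfident when its top score is large, with an ambiguous region in between. In this paper, we first find the exact number of classes at which overconfidence becomes possible, for every focusing parameter $\gamma$. The same number decides whether rare classes can be suppressed, whether the posterior always majorizes the minimizer, and whether the entropy always increases. This proves a conjecture of Shah, Cardone and Dytso for three classes. For $K$ classes, it replaces sufficient conditions on $\gamma$ of order $K\log K$ by a necessary and sufficient one of order $K\log\log K$. We then determine the optimal endpoints of the ambiguous region for every $K$ and $\gamma$.

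## 1 Introduction

A loss function determines both the decision of a classifier and the meaning of its confidence score. For example, the cross-entropy risk is minimized by the true class-posterior probability. For a loss without this property, the direction of the error matters. A system that passes uncertain cases to a human passes too many if it is underconfident and too few if it is overconfident.

The focal loss (Lin et al., 2017) is a widely used loss of this kind. The main theorem of Charoenphakdee et al. (2021, Thm. 8) gives two thresholds $\tau_{\rm oc}<\tau_{\rm uc}$ on the top score of its risk minimizer. The minimizer is overconfident below the first and underconfident above the second. These thresholds ignore the number of classes, and the theorem gives no conclusion between them. Recently, Shah et al. (2026) excluded overconfidence for three classes and for sufficiently large $\gamma$. They conjectured that, with three classes, the least likely class is always overestimated.

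The goal of this paper is to replace these sufficient conditions by exact ones. We make the following contributions.

- In Sec. 3, we find the critical number of classes for overconfidence and show that it governs three other properties of the minimizer (Thm. 3). The conjecture follows (Cor. 4).
- In Sec. 4, we find the optimal overconfidence and underconfidence thresholds for all $K$ and $\gamma$ (Thm. 5). Each is computed from one scalar equation.

## 2 Preliminaries

In this section, we fix the notation and state the results on which we build.

### 2.1 Focal risk minimizer

Let $K\ge2$ be the number of classes and $\Delta^K$ the probability simplex. We fix an input, write $\boldsymbol\eta\in\Delta^K$ for its class-posterior probability, and fix $\gamma>0$. The focal risk minimizer is the vector $\boldsymbol q\in\Delta^K$ that minimizes
$$-\sum_{i=1}^K\eta_i(1-q_i)^\gamma\log q_i .$$
Define
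$$\varphi(v)=(1-v)^\gamma-\gamma(1-v)^{\gamma-1}v\log v,\qquad h(v)=\frac{v}{\varphi(v)},$$
with $\varphi(0)=1$ and $\varphi(1)=0$. Let $\mathcal S^K$ be the set of vectors that are uniform on their support. On this set $\boldsymbol q=\boldsymbol\eta$, so we exclude it. A *score vector* is an element of $\Delta^K\setminus\mathcal S^K$, and its *top score* is $t=\max_iq_i\in(1/K,1)$.

### 2.2 Underconfidence and overconfidence

**Definition 1** (Charoenphakdee et al., 2021). The minimizer $\boldsymbol q$ is *$\eta$-underconfident* ($\eta$UC) if $\max_iq_i<\max_i\eta_i$. It is *$\eta$-overconfident* ($\eta$OC) if $\max_iq_i>\max_i\eta_i$.

**Theorem 2** (Charoenphakdee et al., 2021, Thms. 8 and 11, Lems. 13 and 14). *Suppose that the minimizer $\boldsymbol q$ is a score vector with top score $t$.*

1. *The function $h$ is strictly increasing, and $\eta_i=h(q_i)/\sum_lh(q_l)$.*
2. *There are $0<\tau_{\rm oc}<\tau_{\rm uc}<1/2$, depending only on $\gamma$, such that $\varphi'>0$ on $(0,\tau_{\rm oc})$, $\varphi'<0$ on $(\tau_{\rm oc},1)$ and $\varphi(\tau_{\rm uc})=1$.*
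3. *The vector $\boldsymbol q$ is $\eta$OC if $t\le\tau_{\rm oc}$ and $\eta$UC if $t\ge\tau_{\rm uc}$.*

The formula in Item 1 is the first-order condition of a problem that is strictly convex on the support of $\boldsymbol\eta$. Hence every score vector is the minimizer for the $\boldsymbol\eta$ given by this formula, and we always pair the two. Our results involve the integers
$$m=\lfloor1/\tau_{\rm oc}\rfloor,\qquad n=\lfloor1/\tau_{\rm uc}\rfloor\ge2 .$$

## 3 Focal loss has a critical number of classes

In this section, we determine when overconfidence can occur at all. Recall that $\boldsymbol\eta$ *majorizes* $\boldsymbol q$ if, for every $k$, the sum of the $k$ largest entries of $\boldsymbol\eta$ is at least that of $\boldsymbol q$. The next theorem is proved in Appx. A.3.

**Theorem 3.** *For $\gamma>0$ and $K\ge2$, the following are equivalent.*

1. *$K\le n+1$, that is, $\varphi\big(1/(K-1)\big)\le1$.*
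2. *Every score vector is $\eta$UC.*
3. *Every score vector strictly overestimates the smallest nonzero entry of its $\boldsymbol\eta$.*
4. *Every score vector is majorized by its $\boldsymbol\eta$.*
5. *Every score vector has Shannon entropy at least that of its $\boldsymbol\eta$.*

*If $K\ge n+2$, a single $\eta$OC score vector violates Items 2–5.*

Thus there is no ambiguous region when $K\le n+1$. Shah et al. (2026) call a failure of Item 3 *over-suppression*.

We can also express the condition in terms of $\gamma$ (see Appx. A.4). For $j\ge3$, let $\gamma_j$ be the unique positive solution of
$$\Big(1-\frac1j\Big)^{\gamma}\Big(1+\frac{\gamma\log j}{j-1}\Big)=1 .$$

**Corollary 4.** *For $K\le3$, Items 2–5 hold for all $\gamma>0$. In particular, Conjecture 1 of Shah et al. (2026) is true: there is no over-suppression with three classes. For $K\ge4$, each of these items holds if and only if $\gamma\ge\gamma_{K-1}$. Moreover, $\gamma_{K-1}\sim K\log\log K$ as $K\to\infty$.*

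## 4 On the optimal thresholds for the top score

In this section, we shrink the ambiguous region as far as possible. We then illustrate the results and compare them with earlier work.

### 4.1 Both endpoints of the ambiguous region are explicit

The following is our main theorem (it is proved in Appx. A.6).

**Theorem 5.** *Let $\gamma>0$, $K\ge2$ and $t\in(1/K,1)$.*

1. *The equation $\varphi(v)=\varphi\big(\frac{1-v}{m}\big)$ has exactly one solution $t_m$ in $(\tau_{\rm oc},\tau_{\rm uc})$. Put*
$$\hat\tau_{\rm oc}=\min\{1/m,\ t_m\}.$$
*If $t<\hat\tau_{\rm oc}$, every score vector with top score $t$ is $\eta$OC. Some score vector with top score $t$ is $\eta$UC if and only if $t>\hat\tau_{\rm oc}$.*

2. *Let $K\ge n+2$ and $\frac1{n+1}<t<\tau_{\rm uc}$. Every score vector with top score $t$ is $\eta$UC if and only if*
$$\varphi(t)<\varphi\Big(\frac{1-nt}{K-n}\Big).\tag{1}$$
*Some score vector with top score $t$ is $\eta$OC if and only if the reverse strict inequality holds.*

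3. *Let $K\ge n+2$. Let $\hat\tau_{\rm uc}$ be the largest point of $(\frac1{n+1},\tau_{\rm uc})$ at which the two sides of (1) are equal, or $\frac1{n+1}$ if there is no such point. Every score vector with top score above $\hat\tau_{\rm uc}$ is $\eta$UC, and no smaller threshold has this property. Moreover, $\hat\tau_{\rm uc}\to\tau_{\rm uc}$ as $K\to\infty$.*

The two endpoints behave differently. The optimal overconfidence threshold does not depend on $K$, and it exceeds $\tau_{\rm oc}$ unless $1/\tau_{\rm oc}$ is an integer. The optimal underconfidence threshold is below $\tau_{\rm uc}$ for every finite $K$.

### 4.2 Numerical illustration

The table shows rounded values for three common choices of $\gamma$.

| $\gamma$ | Fewest classes for $\eta$OC | $\tau_{\rm oc}$ | $\hat\tau_{\rm oc}$ | $\hat\tau_{\rm uc}$, $K=10$ | $\hat\tau_{\rm uc}$, $K=100$ | $\tau_{\rm uc}$ |
|---|---|---|---|---|---|---|
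| 1 | 4 | 0.135 | 1/7 | 1/3 | 0.353 | 0.368 |
| 2 | 5 | 0.104 | 0.109 | 1/4 | 0.289 | 0.298 |
| 3 | 5 | 0.085 | 0.088 | 1/4 | 1/4 | 0.253 |

For example, $(0.332,0.332,0.332,0.004)$ is $\eta$OC when $\gamma=1$. The smallest instance found numerically by Charoenphakdee et al. (2021) had five classes and $\gamma\le0.03$.

### 4.3 Discussion

The closest recent work is that of Shah et al. (2026). They excluded over-suppression for $K=2$ and overconfidence for $K=3$ (their Props. 11 and 12), and gave an example of over-suppression for $K=4$. They also showed that the absence of over-suppression implies majorization and an increase in entropy (their Prop. 16 and Cor. 3). The increase in entropy had been observed empirically by Mukhoti et al. (2020).

For general $K$, their conditions that are uniform in $\boldsymbol\eta$ can be written as $(1+\gamma)(1-1/K)^\gamma<1$ for the absence of overconfidence (Prop. 15) and $K\varphi(1/K)<1$ for the absence of over-suppression (Eq. (50)). Both require $\gamma$ of order $K\log K$. For $K=4$, $10$ and $100$, the first requires $\gamma$ above about $7.4$, $33.6$ and $644$. The exact values in Cor. 4 are about $1.43$, $12.8$ and $251$.

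Komisarenko and Kull (2024, Prop. 5) state that the map $\boldsymbol q\mapsto\boldsymbol\eta$ never lowers the top score. Thm. 2 shows that this needs a restriction, and Thm. 3 shows that the exact restriction is $K\le n+1$.

All our results concern the population minimizer. A model fitted to finite data may be overconfident for other reasons.

## 5 Conclusions

We showed that one critical number of classes governs overconfidence, over-suppression, majorization and entropy for the focal risk minimizer. We also found the optimal thresholds on its top score for every number of classes and every focusing parameter.

## References

- N. Charoenphakdee, J. Vongkulbhisal, N. Chairatanakul and M. Sugiyama. On focal loss for class-posterior probability estimation: A theoretical perspective. *CVPR*, 2021. arXiv:2011.09172.
- V. Cîrtoaje. *Algebraic Inequalities: Old and New Methods*. GIL, 2006.
- V. Komisarenko and M. Kull. Improving calibration by relating focal loss, temperature scaling, and properness. *ECAI*, 2024. arXiv:2408.11598.
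- T.-Y. Lin, P. Goyal, R. Girshick, K. He and P. Dollár. Focal loss for dense object detection. *ICCV*, 2017.
- J. Mukhoti, V. Kulharia, A. Sanyal, S. Golodetz, P. Torr and P. Dokania. Calibrating deep neural networks using focal loss. *NeurIPS*, 2020.
- R. Schilling, R. Song and Z. Vondraček. *Bernstein Functions: Theory and Applications*. 2nd ed., De Gruyter, 2012.
- J. Shah, M. Cardone and A. Dytso. Functional properties of the focal-entropy. *AISTATS*, 2026. arXiv:2603.02533.

## A Proofs

**Proof index:**

- A.1: Lem. 6: Third derivative of $h$
- A.2: Lem. 7: Points with the same value of $\varphi$
- A.3: Proof of Thm. 3: Critical number of classes
- A.4: Proof of Cor. 4: Critical focusing parameter
- A.5: Lem. 8: A two-point inequality
- A.6: Proof of Thm. 5: Optimal thresholds

**Notation.** For $v\in(0,1)$, put
$$L(v)=\frac{\log(1/v)}{1-v}=\int_0^\infty\frac{dx}{(1+x)(x+v)},\qquad\lambda=vL,\qquad E=1+\gamma\lambda,\qquad z=-\log(1-v).$$
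The function $L$ is decreasing, and $\lambda$ is increasing and concave. The inequality between the logarithmic and geometric means gives $\lambda^2\le v$. We have
$$\varphi=(1-v)^\gamma E,\qquad\varphi'=\gamma(1-v)^{\gamma-1}Q,\qquad Q=(1-\gamma v)L-2.\tag{2}$$
Since $L(1/4)<2$, we get $\tau_{\rm oc}<1/4$ and $m\ge4$.

Put $g=1/\varphi$ and $G=\log g=\gamma z-\log E$. Both are strictly convex. For a top score $t$, define
$$F(v)=h(v)-vg(t)=v\big(g(v)-g(t)\big),\qquad D(\boldsymbol q)=\sum_lF(q_l).$$
By Thm. 2, $\boldsymbol q$ is $\eta$OC exactly when $D(\boldsymbol q)>0$, and $\eta$UC exactly when $D(\boldsymbol q)<0$.

**Standard facts.** A function $f$ on $(0,\infty)$ is *completely monotone* (CM) if $(-1)^kf^{(k)}\ge0$ for all $k\ge0$. It is *Bernstein* if $f\ge0$ and $f'$ is CM. We use the following facts (Schilling et al., 2012, Chs. 1 and 3 and Thm. 7.3).

- Products of CM functions are CM, and a CM function satisfies $(f')^2\le ff''$.
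- If $f_1$ is CM and $f_2$ is positive and Bernstein, then $f_1\circ f_2$ is CM.
- If $P(v)=\int_{[0,\infty)}\mu(dx)/(x+v)$ is finite for a nonzero positive measure $\mu$, then $1/P$ is Bernstein.

### A.1 Lem. 6: Third derivative of $h$

**Lemma 6.** *On $(0,1)$:*

1. *$h'''\ge\gamma\max\{6.8,\ 10/E^2\}$. In particular, $h'$ is strictly convex.*
2. *$(1-v)^{3(\gamma+1)}h'''(v)$ is nonincreasing.*

*Proof.* Write $h=AB$, where $A=(1-v)^{-\gamma}$ and $B=v/E$. Then $B=1/P$ with
$$P=\frac1v+\gamma L=\int\frac{\mu(dx)}{x+v},\qquad\mu=\delta_0+\frac{\gamma\,dx}{1+x}.$$
Hence $B$ is Bernstein. The substitution $w=v/(x+v)$ gives
$$M_j:=\int\Big(\frac v{x+v}\Big)^j\mu(dx)=1+\gamma\lambda_j,\qquad\lambda_j=\int_0^1\frac{vw^{j-1}\,dw}{v+(1-v)w}.$$
Here $M_1=E$, $B'=M_2/E^2$ and $1+\gamma v/2\le M_2\le1+\gamma v\le A$.

The Schwarzian derivative $S=B'''/B'-\frac32(B''/B')^2$ is unchanged by taking reciprocals. Computing it from $P$ gives
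$$S=\frac{6(M_2M_4-M_3^2)}{v^2M_2^2}.$$
Cauchy–Schwarz gives $\lambda_2\lambda_4\ge\lambda_3^2$. Therefore
$$M_2M_4-M_3^2\ge\gamma v\int_0^1\frac{w(1-w)^2\,dw}{v+(1-v)w}\ge\frac{\gamma v}{4.8(1+1.5v)}.$$
The last step is Jensen's inequality for the weight $w(1-w)^2$, which has mass $1/12$ and mean $2/5$.

Put $\Gamma=1+\gamma/2$ and $V=v(1+1.5v)$. Leibniz's rule can be rearranged as
$$h'''=A'''B+AB'\left[\frac{3\gamma\Gamma}{(1-v)^2}+\frac32\Big(\frac{A'}A+\frac{B''}{B'}\Big)^2+S\right].$$
Dropping the square, we obtain $h'''/\gamma\ge T_1+T_2+T_3$, where
$$T_1=\frac{2(1+\gamma)\Gamma vA}{(1-v)^3E},\qquad T_2=\frac{3\Gamma AM_2}{(1-v)^2E^2},\qquad T_3=\frac{1.25A}{VM_2E^2}.$$

**Item 1.** Since $A\ge M_2\ge1$ and $E\ge1$,
$$E^2(T_1+T_2+T_3)\ge f(v):=\frac{2v}{(1-v)^3}+\frac3{(1-v)^2}+\frac{1.25}V.$$
The function $f$ is convex, with $f(0.233)>10.1$ and $0<f'(0.233)<0.3$. Its tangent line at this point shows that $f>10$.

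For the other bound, put $x=\gamma v$. Cauchy–Schwarz, $\lambda^2\le v$ and $A\ge e^x$ give
$$E^2\le\Gamma(1+2\gamma\lambda^2)\le\Gamma(1+2x)\le\Gamma A^2.$$
Also $AM_2\ge1+1.5x+x^2\ge0.95(1+2x)$ and $(1-v)^{-2}\ge1+2V$. Hence
$$T_1\ge2(1+\gamma)\sqrt\Gamma\,V,\qquad T_2\ge2.85+5.7V,\qquad T_3\ge\frac{1.25}{\Gamma V(1+2\gamma V)}.$$
With $y=\sqrt\Gamma\ge1$, we have
$$2(1+\gamma)\sqrt\Gamma+5.7-(6+4\gamma)=(2y-3)^2(y+1)+y-1.3>0,$$
since the first term on the right is at least $0.32$ when $y\le1.3$. Put $Y=(6+4\gamma)V$. Then $\Gamma V\le Y/6$ and $2\gamma\Gamma V^2\le Y^2/16$, so
$$T_1+T_2+T_3\ge2.85+Y+\frac{60}{8Y+3Y^2}\ge6.85.$$
The last step holds because the maximum of $(4-Y)(8Y+3Y^2)$ over $Y>0$ is less than $59$.

**Item 2.** We have $(A')^2\le AA''$. Since $-B''$ is CM, we also have $(B''')^2\le B''B''''$. Thus
$$6A''|B''|+A|B''''|\ge2\sqrt6\,A'B'''\ge4A'B'''.$$
Leibniz's rule now gives
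$$h''''\le A''''B+4A'''B'=\frac{\gamma}{1-v}\Big[(\gamma+3)T_1+\tfrac83(\gamma+1)T_2\Big]\le\frac{3(\gamma+1)}{1-v}h'''.\qquad\square$$

### A.2 Lem. 7: Points with the same value of $\varphi$

For $t\in[\tau_{\rm oc},\tau_{\rm uc}]$, let $\sigma=\sigma(t)$ be the point of $[0,\tau_{\rm oc}]$ with $\varphi(\sigma)=\varphi(t)$. It decreases continuously from $\tau_{\rm oc}$ to $0$. For $t$ in the open interval, $\sigma'=g'(t)/g'(\sigma)$, and
$$F(0)=F(\sigma)=F(t)=0,\qquad F>0\text{ on }(0,\sigma),\qquad F<0\text{ on }(\sigma,t).\tag{3}$$

**Lemma 7.** *On $[\tau_{\rm oc},\tau_{\rm uc})$:*

1. *$(1-t)/\sigma(t)$ increases strictly from $1/\tau_{\rm oc}-1$ to infinity.*
2. *$\sigma(t)+kt<k\tau_{\rm uc}$ for every $k\ge2$. In particular, $\tau_{\rm oc}<1/(n+1)$.*

*Proof.* **Item 1.** Let $t>\tau_{\rm oc}$. By Lem. 6, $F'$ is strictly convex, and its integral over $[\sigma,t]$ is zero. The Hermite–Hadamard (trapezoid) inequality gives
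$$0<F'(\sigma)+F'(t)=\sigma g'(\sigma)+tg'(t).$$
Dividing by $g'(\sigma)<0$ shows that $(t\sigma)'<0$. Since $t<1/2$, the ratio $t(1-t)/(t\sigma)$ increases strictly.

**Item 2.** Regard $G$ as a function of $z$, so that $v=1-e^{-z}$. Then
$$\frac{dG}{dz}=\gamma-e^{-z}\frac{\gamma\lambda'(v)}{E(v)}.$$
The function $\lambda$ is Bernstein by its integral formula, so $\lambda'/E$ is CM in $v$. Since $1-e^{-z}$ is Bernstein, the subtracted term is CM in $z$. Hence $dG/dz$ is concave in $z$.

Its integral from $z(\sigma)$ to $z(t)$ is zero, so the trapezoid inequality gives $(1-\sigma)G'(\sigma)+(1-t)G'(t)\le0$. Thus
$$-\sigma'\le\frac{1-\sigma}{1-t}<2.$$
Therefore $\sigma(t)+kt$ increases strictly to $k\tau_{\rm uc}$. For the last claim, take $t=\tau_{\rm oc}$ and $k=n$. $\square$

### A.3 Proof of Thm. 3: Critical number of classes

The two forms of Item 1 agree, because both say that $1/(K-1)\ge\tau_{\rm uc}$. Put $Z=\sum_lq_lg(q_l)$, so that $\eta_i=q_ig(q_i)/Z$.

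**Case 1: $K\le n+1$.** Discard the zero entries of $\boldsymbol q$. Suppose that $k+1$ entries remain, where $1\le k\le n$. Let $s$ be the smallest, and let $a=(1-s)/k>s$ be the mean of the others.

We first show that $g(a)>g(s)$. (For $k=2$, the weak inequality is Prop. 3(5) of Shah et al., 2026.) This is clear if $s\ge\tau_{\rm oc}$. Otherwise, $s=\sigma(p)$ for some $p\in(\tau_{\rm oc},\tau_{\rm uc})$, and it suffices to show that $a>p$. For $k=1$, we have $a>1/2>p$. For $k\ge2$, Lem. 7 gives $s+kp<k\tau_{\rm uc}\le1$, as required.

Since $a>s$ and $g(a)>g(s)$, we have $a>\tau_{\rm oc}$. We claim that the tangent line of $h$ at $a$ lies below $h$ on all of $[0,1)$. On $[\tau_{\rm oc},1)$, this follows from $h''=2g'+vg''>0$. On $[0,\tau_{\rm oc}]$, we have $h(v)\ge vg(\tau_{\rm oc})$. The tangent line is below this linear function at $\tau_{\rm oc}$, and also at $0$, where it equals $-a^2g'(a)<0$. This proves the claim.

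Summing the tangent bound over the $k$ larger entries gives
$$Z\ge h(s)+kh(a)=sg(s)+(1-s)g(a)>g(s).$$
This proves Item 3.

The remaining items follow by a sign-change argument, as in Prop. 16 of Shah et al. (2026). Since $Z$ is an average of the values $g(q_l)$ and $g(s)<Z$, some $g(q_l)$ exceeds $Z$. Convexity of $g$ then gives $g(t)>Z$, which is Item 2.

Sort $\boldsymbol q$ in decreasing order, which also sorts $\boldsymbol\eta$. The set $\{g<Z\}$ is an interval containing $s$, so the differences $\eta_i-q_i$ are first nonnegative and then negative. They sum to zero, so all their partial sums are nonnegative. This is Item 4. Item 5 follows because entropy is Schur-concave.

**Case 2: $K\ge n+2$.** Take $n+1$ entries equal to $t=(1-s)/(n+1)$, one entry equal to $s$, and all other entries zero. As $s\downarrow0$, we have $g(s)\to1$ and $g(t)\to g(1/(n+1))<1$. Thus, for all small $s>0$,
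$$g(t)<Z<g(s).$$
The vector $\boldsymbol q$ is therefore $\eta$OC and underestimates the smallest nonzero probability. It majorizes $\boldsymbol\eta$ and is not a permutation of it, so it has strictly smaller entropy. Items 2–5 all fail. $\square$

### A.4 Proof of Cor. 4: Critical focusing parameter

The claim for $K\le3$ follows from $n\ge2$. For the rest, put
$$\rho_\gamma(v)=\frac{\log\varphi(v)}\gamma=\int_0^{\lambda(v)}\frac{dx}{1+\gamma x}-z(v).\tag{4}$$
The right-hand side also defines $\rho_0$.

For $j\ge3$, we have $\lambda(1/j)=\frac{\log j}{j-1}>\frac1{j-1}>z(1/j)$. Hence $\rho_\gamma(1/j)$ decreases strictly in $\gamma$ from a positive value to a negative limit. So $\gamma_j$ is well defined, and $\varphi(1/j)\le1$ exactly when $\gamma\ge\gamma_j$.

Finally, $X=\gamma_jz(1/j)$ satisfies $(e^X-1)/X=\lambda(1/j)/z(1/j)\sim\log j$. Thus $X\sim\log\log j$ and $\gamma_j\sim j\log\log j$. $\square$

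### A.5 Lem. 8: A two-point inequality

Put $t_0=1/(n+1)$, which lies in $(\tau_{\rm oc},\tau_{\rm uc})$ by Lem. 7. We write $f[x_0,\dots,x_k]$ for divided differences, with repeated nodes allowed.

**Lemma 8.** *Let $t\in(t_0,\tau_{\rm uc})$ and $\theta\in(0,1)$. Put $u=\theta\sigma$ and $p=t-\theta(t-\sigma)$. Then*
$$\frac{F(u)}\sigma+\frac{F(p)}{t-\sigma}<0.$$

*Proof.* **Step 1: Reduction to divided differences.** Substitute
$$F(v)=F'(\sigma)(v-\sigma)+(v-\sigma)^2F[\sigma,\sigma,v].$$
The linear terms cancel, and the expression in the lemma becomes
$$(1-\theta)^2\big(\sigma F[\sigma,\sigma,u]+(t-\sigma)F[\sigma,\sigma,p]\big).$$
By (3), the last factor vanishes at $\theta=0$. Subtract its value at $\theta=0$ and use $h[0,v]=g(v)$. The expression then equals
$$\theta(1-\theta)^2\big(\sigma^2g[\sigma,\sigma,u]-(t-\sigma)^2h[\sigma,\sigma,p,t]\big).\tag{5}$$

**Step 2: An upper bound on the first term.** We first show that $-v\varphi''\le\gamma\varphi^2$ on $(0,\tau_{\rm oc})$. Put $x=\gamma v$ and $y=\gamma\lambda$. Differentiating (2) gives
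$$-v\varphi''=\gamma(1-v)^{\gamma-2}C,\qquad C=1+2y-3x-xy-2\lambda+2v+vy.$$
By Bernoulli's inequality, $\varphi^2\ge(1-v)^{\gamma-2}(1-x-2v)(1+y)^2$. Moreover,
$$(1-x-2v)(1+y)^2-C=(xy+2v)Q+x\big(2+y-\lambda(3+2y)\big).$$
This is positive, because $Q>0$ and $\lambda\le\sqrt v<1/2$. The bound on $\varphi''$ follows.

Now put $\kappa=\log\varphi(t)=\log\varphi(\sigma)$. Taylor's formula for $\varphi$ gives
$$(\sigma-u)^2g[\sigma,\sigma,u]=-\frac1{\varphi(\sigma)^2}\int_u^\sigma(v-u)\varphi''(v)\,dv+\frac1{\varphi(u)}\Big(1-\frac{\varphi(u)}{\varphi(\sigma)}\Big)^2.$$
The first term is at most $\gamma\int_u^\sigma\frac{v-u}v\,dv\le\gamma(\sigma-u)^2/\sigma$. The second is at most $(G(u)-G(\sigma))^2\le\kappa^2(1-\theta)^2$, by convexity of $G$ and $G(0)=0$. Therefore
$$\sigma^2g[\sigma,\sigma,u]\le\gamma\sigma+\kappa^2.$$

The divided difference $h[\sigma,\sigma,p,t]$ equals $h'''/6$ at some point of $[\sigma,t]$. By (5) and Lem. 6, it suffices to prove
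$$\frac{6(\sigma+\kappa^2/\gamma)}{(t-\sigma)^2}<\max\Big\{6.8,\ \frac{10}{E(t)^2}\Big\}.\tag{6}$$

**Step 3: Proof of (6).** As $t$ increases, $\sigma$ and $\kappa$ decrease, while $t-\sigma$ and $(t-\sigma)/E(t)=(1-\sigma/t)B(t)$ increase. It is thus enough to prove (6) at $t=t_0$. We will use that $\varphi(v)\ge\varphi(t_0)$ implies $\sigma\le v$.

**Case 1: $n\ge7$.** Put $\delta=1/(n^2-1)\le1/48$. Since $G(1/n)\ge0$ and $E$ is increasing,
$$\kappa\le G(1/n)-G(t_0)\le\gamma\log\frac{n^2}{n^2-1}\le\gamma\delta.$$
With $X=\gamma t_0$, the inequality $\varphi(t_0)>1$ gives $L(t_0)>(e^X-1)/X\ge e^{X/2}$. Hence
$$\gamma\delta=\frac X{n-1}\le\frac{2\log\big(\frac87\log(n+1)\big)}{n-1}\le0.29.$$
The last inequality holds at $n=7$, and the numerator has derivative less than $0.29$ thereafter.

At $v=0.4\delta\le1/120$, we have $\lambda(v)\ge v\log120\ge1.9\delta$ and $z(v)\le0.41\delta$. Using $\log(1+w)\ge w/(1+w/2)$, we get
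$$\log\varphi(v)\ge\gamma\delta\Big(\frac{1.9}{1+0.95\cdot0.29}-0.41\Big)>\gamma\delta\ge\kappa.$$
Thus $\sigma\le0.4\delta\le t_0/15$ and $\sigma+\kappa^2/\gamma\le0.69\delta$. Since $\delta\le\frac43t_0^2$, the left-hand side of (6) is at most $6\cdot0.69\cdot\frac43\cdot(\frac{15}{14})^2<6.4$.

**Case 2: $2\le n\le6$.** By Appx. A.4, $\gamma_n\le\gamma<\gamma_{n+1}$, where we set $\gamma_2=0$. Evaluating the sign of (4) shows that $\gamma_3,\dots,\gamma_7$ lie in
$$(1.4,1.5),\quad(3,3.1),\quad(4.8,4.9),\quad(6.7,6.8),\quad(8.6,8.7),$$
respectively. So the rows of the table below cover all pairs $(n,\gamma)$.

Let $\gamma\in[\gamma_-,\gamma_+]$ and $\bar\sigma<t_0$. By (4), both $\rho_\gamma(t_0)$ and $\rho_\gamma(t_0)-\rho_\gamma(\bar\sigma)$ decrease in $\gamma$. Therefore, if $\rho_{\gamma_-}(\bar\sigma)>\rho_{\gamma_-}(t_0)$, then $\sigma\le\bar\sigma$. Since $\kappa=\gamma\rho_\gamma(t_0)>0$, the left-hand side of (6) is then at most
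$$R=\frac{6\big(\bar\sigma+\gamma_+\rho_{\gamma_-}(t_0)^2\big)}{(t_0-\bar\sigma)^2}.$$
The right-hand side is at least its value at $\gamma_+$. Each entry below is a direct evaluation, rounded in the indicated direction.

| $n$ | $[\gamma_-,\gamma_+]$ | $\bar\sigma$ | $\rho_{\gamma_-}(\bar\sigma)\ge$ | $\rho_{\gamma_-}(t_0)\le$ | $R\le$ | Right side of (6) $\ge$ |
|---|---|---|---|---|---|---|
| 2 | [0, 0.05] | 1/11 | 0.1444 | 0.1439 | 9.39 | 9.47 |
| 2 | [0.05, 0.15] | 1/12 | 0.1376 | 0.1365 | 8.27 | 8.53 |
| 2 | [0.15, 0.3] | 1/14 | 0.1258 | 0.1224 | 6.65 | 6.8 |
| 2 | [0.3, 1.5] | 1/18 | 0.1086 | 0.1031 | 5.57 | 6.8 |
| 3 | [1.4, 3.1] | 1/32 | 0.0721 | 0.0687 | 5.76 | 6.8 |
| 4 | [3, 4.9] | 1/50 | 0.0513 | 0.0408 | 5.22 | 6.8 |
| 5 | [4.8, 6.8] | 1/72 | 0.0389 | 0.0262 | 4.78 | 6.8 |
| 6 | [6.7, 8.7] | 1/98 | 0.0307 | 0.0182 | 4.47 | 6.8 |

This proves (6) in all cases. $\square$

### A.6 Proof of Thm. 5: Optimal thresholds

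Let $t\in(\tau_{\rm oc},\tau_{\rm uc})$. By (3), Rolle's theorem and $F'''>0$, there is $c\in(0,t)$ such that $F$ is strictly concave on $[0,c]$ and strictly convex on $[c,t]$. We use the classical smoothing method for functions with one inflection point (see, e.g., Cîrtoaje, 2006).

**Item 1.** For $v>\tau_{\rm oc}>1/(m+1)$, we have $(1-v)/m<v$. The equation for $t_m$ is therefore $(1-v)/\sigma(v)=m$. By Lem. 7, this ratio increases strictly from a value in $[m-1,m)$ to infinity. So $t_m$ exists and is unique.

Every $t\in(1/K,1)$ is the top score of some score vector. By Thm. 2, we only need to consider $t\in(\tau_{\rm oc},\tau_{\rm uc})$.

**Case 1: $t>\hat\tau_{\rm oc}$.** Put $k=\lfloor1/t\rfloor$, so that $k\le\min\{m,K-1\}$. If $k<m$, then $(1-t)/\sigma>m-1\ge k$. If $k=m$, then $t\le1/m$, which forces $t>t_m$, and again $(1-t)/\sigma>k$.

Hence $a=(1-t)/k$ lies in $(\sigma,t)$. The vector with one entry $t$, $k$ entries $a$ and zeros elsewhere has $D=kF(a)<0$. It is $\eta$UC.

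**Case 2: $t\le\hat\tau_{\rm oc}$.** Now
$$mt\le1,\qquad(m-1)\sigma<1-t\le m\sigma,\tag{7}$$
and all these inequalities are strict if $t<\hat\tau_{\rm oc}$.

Minimize $\sum_iF(x_i)$ over $x\in[0,t]^{K-1}$ with $\sum_ix_i=1-t$. We must show that the minimum is nonnegative, and positive if $t<\hat\tau_{\rm oc}$.

Moving apart two entries in $(0,c)$ lowers the sum, and so does averaging two unequal entries in $[c,t]$. Apart from zeros, a minimizer therefore consists of $j$ copies of some $a\in[c,t]$ and a remainder $b\in[0,c)$. Here $j\ge1$, since $1-t>t$.

If $a\le\sigma$, the sum is nonnegative by (3). It vanishes only if $a=\sigma$ and $b=0$. Then $(1-t)/\sigma$ is an integer, which (7) excludes when $t<\hat\tau_{\rm oc}$.

If $a>\sigma$, then $j\sigma<1-t\le m\sigma$ and $(j+1)t>1-t\ge(m-1)t$. Hence $j=m-1$, and the sum equals
$$\Phi(b)=F(b)+(m-1)F\big(a(b)\big),\qquad a(b)=\frac{1-t-b}{m-1}.$$
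Since $b\le a\le t$, the point $b$ lies between $b_0=1-mt$ and $b_1=(1-t)/m$. By (7), $0\le b_0<b_1\le\sigma$.

We show that $\Phi'$ is convex. From $\varphi'(1/(m+1))>0$, (2) and $m\ge4$, we get
$$\gamma<m+1-\frac{2m}{\log(m+1)}<m-3.$$
For $0<b\le a\le1/m$, Lem. 6 then gives
$$\frac{h'''(a)}{h'''(b)}\le\Big(\frac m{m-1}\Big)^{3(m-2)}<(m-1)^2.$$
Indeed, the middle term is less than $6$ for $m=4$, less than $8$ for $m=5$, and always less than $e^3<25$. Thus $\Phi'''(b)=h'''(b)-h'''(a(b))/(m-1)^2>0$.

Since $\Phi'$ is convex and $\Phi'(b_1)=0$, the set $\{\Phi'\le0\}$ is an interval ending at $b_1$. Consequently,
$$\Phi(b)\ge\min\{\Phi(b_0),\Phi(b_1)\}=\min\{F(b_0),\,mF(b_1)\}\ge0.$$
If $t<\hat\tau_{\rm oc}$, then $0<b_0<b_1<\sigma$, and the last inequality is strict.

**Item 2.** Put $r=1-nt\in(0,t)$ and $N=K-n\ge2$. Inequality (1) says that $r>N\sigma$, and its strict reverse says that $r<N\sigma$.

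The score vector with $n$ entries $t$ and $N$ entries $r/N$ has $D=NF(r/N)$. By (3), this has the sign of $N\sigma-r$. It remains to show that $r\ge N\sigma$ implies $D\le0$ for all score vectors with top score $t$, with strict inequality if $r>N\sigma$.

Assume $r\ge N\sigma$, and maximize $\sum_iF(x_i)$ over $x\in[0,t]^K$ with $\sum_ix_i=1$. By smoothing, a maximizer consists of $j\le n$ copies of $t$, $k\ge1$ copies of some $u\in[0,c]$, and at most one entry $s\in(c,t)$. The entries below $t$ have sum
$$r+(n-j)t\ge(K-j)\sigma.$$

If there is no entry $s$, then $u\ge\sigma$, strictly if $r>N\sigma$, and (3) gives the claim. If there is an entry $s$ and $u\ge\sigma$, the sum is negative by (3).

So assume that $s$ is present and $u<\sigma$. Then $j=n$, since otherwise $ku>r+(n-1-j)t\ge k\sigma$. Hence $k=N-1$ and $s+ku=r\in[(k+1)\sigma,t)$. It follows that $s>\sigma$ and
$$ku<t-s,\qquad k(\sigma-u)\le s-\sigma.\tag{8}$$
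We show that $kF(u)+F(s)<0$. This is clear if $u=0$. Otherwise, take $\theta=u/\sigma$ and the corresponding $p$ in Lem. 8. Dividing its conclusion by $\theta$ and by $1-\theta$ gives
$$\frac{F(u)}u<\frac{-F(p)}{t-p},\qquad F[\sigma,p]<F[\sigma,u].\tag{9}$$

**Case 1: $s\ge p$.** The function $-F(v)/(t-v)=v\,g[v,t]$ increases on $[\sigma,t)$, because $g[v,t]$ is nonnegative and increasing there. By (8) and (9),
$$kF(u)<(t-s)\frac{F(u)}u<-F(s).$$

**Case 2: $s<p$.** The function $v\mapsto F[\sigma,v]=\int_0^1F'(\sigma+w(v-\sigma))\,dw$ is convex. Since $u<s<p$, (9) implies $F[\sigma,s]<F[\sigma,u]$. By (8),
$$F(s)<-(s-\sigma)\frac{F(u)}{\sigma-u}\le-kF(u).$$

**Item 3.** Inequality (1) is equivalent to $nt+N\sigma(t)<1$. As $t\uparrow\tau_{\rm uc}$, we have $g'(\sigma)\to-\infty$ by (2), so $\sigma'\to0$. Thus $nt+N\sigma(t)$ increases strictly near $\tau_{\rm uc}$, with limit $n\tau_{\rm uc}\le1$.

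Hence (1) holds near $\tau_{\rm uc}$. By continuity, $\hat\tau_{\rm uc}$ is well defined and (1) holds on $(\hat\tau_{\rm uc},\tau_{\rm uc})$. Item 2 and Thm. 2 show that every score vector with top score above $\hat\tau_{\rm uc}$ is $\eta$UC.

If $\hat\tau_{\rm uc}>t_0$, Item 2 gives a score vector with top score $\hat\tau_{\rm uc}$ that is not $\eta$UC. If $\hat\tau_{\rm uc}=t_0$, the $\eta$OC vectors in Case 2 of Appx. A.3 have top scores tending to $t_0$. In both cases the threshold cannot be lowered.

Finally, fix $t\in(t_0,\tau_{\rm uc})$. For large $K$, we have $nt+N\sigma(t)>1$, and therefore $\hat\tau_{\rm uc}>t$. This proves that $\hat\tau_{\rm uc}\to\tau_{\rm uc}$. $\square$
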